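# Optimal Constructive Approximation by Ridge Superpositions of Sigmoidal Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many terms a linear approximation formula based on ridge sigmoidal functions must have. For every bounded sigmoidal function, a formula with uniform error $\mathcal O(\omega(f,1/N))$ for all large values of the scaling parameter needs order $N^{d+1}$ terms in dimension $d\ge2$. This number suffices for $d=2$, and suffices up to a factor $\log^2N$ for $d\ge3$. For the activation $u_+^k$, $k\ge1$, the exact order of the best linear method on Hölder classes, below saturation, is $n^{-s/(d+1/(k+1))}$. The same order governs fully trained networks with values in an arbitrary Banach space. In two variables the optimal exponent is also found in $L^p$ for every $p>2$.

**Key Words**: Sigmoidal functions, linear operators, multivariate approximation, neural networks, Radon transform.

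**AMS Subject Classifications**: 41A25, 41A30, 41A35, 41A63

## 1 Introduction

This paper determines the cost of constructive approximation by sigmoidal networks in several variables. In one variable, Costarelli and Spigler [3], following Chen, Chen and Liu [2], approximate a continuous function $f$ by

$$f(x_0)\sigma(w(x-x_{-1}))+\sum_{j=1}^N[f(x_j)-f(x_{j-1})]\,\sigma(w(x-x_j)).$$

The nodes are independent of $f$, and the coefficients are linear in $f$. The error is $\mathcal O(1/N)$ for Lipschitz $f$, for every bounded sigmoidal $\sigma$ and all large $w$. The bivariate sums of [3, Section 5] keep these features with $\mathcal O(N^2)$ terms. Their inner functions, however, are distances multiplied by discontinuous signs, so they are not the networks of Cybenko's theorem [4]. We ask what can be achieved with Cybenko's form,

$$(G_wf)(x)=c_0(f)+\sum_{j=1}^nc_j(f)\,\sigma(w\ell_j(x)),\qquad x\in[-1,1]^d,\tag{1.1}$$

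where the $\ell_j$ are affine functions and the $c_j$ are linear functionals.

Counting dimensions suggests that accuracy $1/N$ takes $N^d$ terms. We show that it takes $N^{d+1}$, up to a logarithmic factor if $d\ge3$ (Theorem 6.1). More generally, no linear method using $n$ neurons with activation $u_+^k$ approximates the unit ball of $W^s_p$ in $L^p$, $2<p\le\infty$, with an order better than $n^{-s/D}$, where

$$D:=d+\frac{p-2}{(k+1)p+d}\quad(p<\infty),\qquad D:=d+\frac1{k+1}\quad(p=\infty).\tag{1.2}$$

The hyperplanes and the sizes of the coefficients are unrestricted, so the bound covers least squares, ridge regression and collocation on any fixed hidden layer. We construct operators attaining the exponent when $p=\infty$ or $d=2$. Thus the exact uniform order for ReLU on Lipschitz functions is $n^{-1/(d+1/2)}$. For functions with values in $\ell_1$, even training all the parameters does not remove the loss (Theorem 6.2).

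The closest earlier results concern $L^2$, where linearity costs nothing. DeVore, Oskolkov and Petrushev [5], Petrushev [13], and Liu, Mao and Xu [9] obtain the order $n^{-s/d}$ with fixed neurons for $s\le k+(d+1)/2$. For $2<p\le\infty$, that order is attained by networks whose neurons depend on $f$; see Siegel [14], Yang and Zhou [16], and Mao, Siegel and Xu [10]. Mhaskar [12] attains it by linear operators for smooth activations, using small weights. Saturation for fixed neurons on the sphere is studied in [11], and the loss of derivatives in ridge integral representations for $p\ne2$ in [8].

Our construction discretizes filtered backprojection on equally spaced slopes, as in the linograms of [7]. Its analysis is related to the small $L^1$ discrepancy of lattices found by Beck and Chen [1], and Section 4 uses the dyadic argument of Tomas [15]. The lower bound rests on an interpolation lemma for the Radon transform with limited data (Lemma 5.2).

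Section 2 contains notation and an arithmetic lemma. The operators are constructed in Sections 3 and 4, and the lower bound is proved in Section 5. Section 6 treats general sigmoidal functions and vector-valued networks.

## 2 Notation and preliminary results

Throughout, $d\ge2$, $k\ge0$ is an integer, $2<p\le\infty$, and $Q:=[-1,1]^d$. We write $x=(t,z)\in\mathbb R^{d-1}\times\mathbb R$, $\langle x\rangle:=(1+|x|^2)^{1/2}$, $e(u):=\exp(2\pi\mathrm iu)$ and $\hat f(\xi):=\int f(x)e(-\xi\cdot x)\,dx$. The fractional part of $u$ is $\{u\}$, and $\omega(f,\cdot)$ is the modulus of continuity. The space $W^s_p$ is the Sobolev–Slobodeckij space, which is a Hölder or Lipschitz space for $p=\infty$.

Constants in $\lesssim$ depend only on $d,k,p,s$ and on fixed auxiliary functions and exponents. The letter $B$ denotes a fixed exponent that may be taken arbitrarily large.

**Definition 2.1.** A function $\sigma:\mathbb R\to\mathbb R$ is *sigmoidal* if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$.

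**Definition 2.2.** Let $\rho_0:=1_{[0,\infty)}$ and $\rho_k(u):=u_+^k/k!$ for $k\ge1$. A *network space with $n$ neurons* is the span $V$ of the polynomials of degree at most $k$ and of $\rho_k(\ell_1),\dots,\rho_k(\ell_n)$, where the $\ell_j$ are nonconstant affine functions. Put

$$E_n:=\inf_V\ \inf_{T:W^s_p(Q)\to V\text{ linear}}\ \sup_{\|f\|_{W^s_p}\le1}\|f-Tf\|_{L^p(Q)}.$$

Up to null sets, $V$ depends only on the hyperplanes $\ell_j=0$. We set $\mathcal L(m):=1$ if $k\ge1$ or $(d,p)=(2,\infty)$, and $\mathcal L(m):=\log^2(m+2)$ otherwise.

Let $m\ge2$ and $I:=\{i\in\mathbb Z^{d-1}:|i|_\infty\le Cm\}$. For $\mu:I\to\mathbb C$, let $\|\mu\|_A$ be the infimum of $\sum|c_r|$ over all representations $\mu(i)=\sum c_re(i\cdot v_r)$. This norm is submultiplicative, and the indicator of a point has norm $1$.

**Lemma 2.1.**

1. *For every real affine $u$ and every interval $J\subset[0,1)$, we have $\|1_J(\{u\})\|_A\lesssim\log m$. Consequently $\|\phi(\{u\})\|_A\lesssim\|\phi\|_{C^1[0,1]}\log m$.*
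2. *There are $\varepsilon_i\in(0,1)$, $i\in I$, with the following property. For every real affine $u$, the equality $\{u(i)\}=\varepsilon_i$ holds for at most $d+1$ indices, and the set $S:=\{i:\{u(i)\}<\varepsilon_i\}$ satisfies $\|1_S\|_A\lesssim\log^2m$.*

*Proof.* We may assume $u(i)=\alpha\cdot i+\beta$ with $(\alpha,\beta)\in[0,1]^d$. For the first claim it suffices to treat

$$1_{[\tau,1)}(\{u\})=1+\lfloor u-\tau\rfloor-\lfloor u\rfloor.$$

Prescribing these integer parts on $I$ gives a solvable system of strict and weak linear inequalities in $(\alpha,\beta,\tau)\in[0,1]^{d+1}$, with integer coefficients $\mathcal O(m)$. The closure of its solution set is a polytope. The barycenter of a maximal affinely independent set of vertices lies in the relative interior, so it solves the system. By Cramer's rule it is rational, with denominator $q\le m^{\mathcal O(1)}$.

Our function is therefore the indicator of an interval of $\mathbb Z/q\mathbb Z$ composed with an affine map, and its norm is $\mathcal O(\log 2q)$. The bound for $\phi$ follows by integration in $\tau$.

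For the second claim, $\{u(i)\}$ is the value of one linear form at $(i,1,\lfloor u(i)\rfloor)\in\mathbb Z^{d+1}$. Any $d+2$ such vectors satisfy a nontrivial integer relation with coefficients at most $m^{\mathcal O(1)}$. Hence, for some $q=m^{\mathcal O(1)}$ independent of $u$, there cannot be $d+2$ positive values $\{u(i)\}$, each more than $q$ times the next. The positive values thus lie in at most $d+1$ disjoint intervals $[\tau/q,\tau]$.

Let $r:I\to\{1,\dots,|I|\}$ be the lexicographic rank, which is affine, and put $\varepsilon_i:=(2q)^{-r(i)}$. Each of the intervals contains at most one $\varepsilon_i$, which proves the assertion on equality. Up to $d+1$ points, $S$ is the disjoint union of $\{i:\{u(i)\}=0\}$ and the sets

$$\{i:\{u(i)\}\in[\tau/q,\tau]\}\cap\{i:\varepsilon_i>\tau\}.$$

The first claim applies to each of these conditions. For the last one, use the affine function $r/(|I|+1)$. □

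## 3 Constructive approximation in the uniform norm

Let $\beta_k(u):=\sum_{j=0}^{k+1}(-1)^j\binom{k+1}j\rho_k(u-j)$ be the cardinal B-spline. For a univariate $g$ with spectrum in $|\lambda|\le1/(2\delta)$, define

$$S_\delta g(u):=\sum_{j\in\mathbb Z}g^\sharp(j\delta)\beta_k(u/\delta-j),\qquad\widehat{g^\sharp}(\lambda):=\hat g(\lambda)/\hat\beta_k(\delta\lambda).$$

By Poisson summation, $S_\delta$ multiplies $e(\lambda u)$ by $1+\mu(\delta\lambda,u/\delta)$, where

$$\mu(\vartheta,v)=\sum_{l\ne0}\Big(\frac{\vartheta}{\vartheta+l}\Big)^{k+1}e(lv).\tag{3.1}$$

For $k=0$ the pointwise formula is $1+\mu(\vartheta,v)=e(-\vartheta\{v\})/\hat\beta_0(\vartheta)$.

Fix a real Schwartz function $\kappa$ with $\hat\kappa$ compactly supported in $\{\xi_d\ne0\}$. Put $\kappa_m:=m^d\kappa(m\,\cdot)$ and $\Theta(a,\lambda):=|\lambda|^{d-1}\hat\kappa(\lambda a,\lambda)$. Choose $C_0$ so that $|a|_\infty\le C_0$ and $C_0^{-1}\le|\lambda|\le C_0$ on the support of $\Theta$.

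Let $h:=1/(6C_0m)$, and let $a=hi$ run over $h\mathbb Z^{d-1}\cap[-C_0,C_0]^{d-1}$. For $f$ supported in $2Q$, set

$$g_a(u):=m^dh^{d-1}\iint f(y)\Theta(a,\lambda)\,e\big(m\lambda(u-y_d-a\cdot y')\big)\,d\lambda\,dy,$$

where $y=(y',y_d)$. Given $K\ge1$ and steps $\delta_a$ with $5C_0Km\le1/\delta_a\le10C_0Km$, define

$$T_{m,K}f(t,z):=\sum_a(S_{\delta_a}g_a)(z+a\cdot t).\tag{3.2}$$

On $Q$, this is a linear operator into a network space with $\mathcal O(Km^d)$ neurons.

Let $\check\Theta$ be the inverse Fourier transform of $\Theta$ in $a$. Poisson summation gives

$$\Phi_\lambda(v):=h^{d-1}\sum_a\Theta(a,\lambda)e(a\cdot v)=\sum_{l\in\mathbb Z^{d-1}}\check\Theta(v-l/h,\lambda).\tag{3.3}$$

Insert this in $\sum_a g_a(z+a\cdot t)$, with $v=m\lambda(t-y')$. The term $l=0$ gives $\kappa_m*f$. Since $|v|_\infty\le1/(2h)$ for $x\in Q$ and $y\in2Q$, the other terms are negligible:

$$\sum_ag_a(z+a\cdot t)=\kappa_m*f(x)+\mathcal O(m^{-B}\|f\|_p),\qquad x\in Q.\tag{3.4}$$

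From now on $K_*:=m^{D-d}$.

**Lemma 3.1.** *Let $p=\infty$ and $K_*\le K\le m^B$. Take all steps equal to $\delta:=1/(5C_0Km)$. If $k=0$ and $d\ge3$, replace the argument $z+a\cdot t$ in (3.2) by $z+a\cdot t-\delta\varepsilon_i$. Then*

$$\|\kappa_m*f-T_{m,K}f\|_{L^p(Q)}\lesssim\big(\mathcal L(m)(K_*/K)^{k+1}+m^{-B}\big)\|f\|_p.\tag{3.5}$$

*For $k=0$ the bound holds at every $x\in Q$. It also bounds the sum of the absolute values of the coefficients of the neurons whose hyperplanes pass through $x$.*

*Proof.* By (3.3), uniformly in $v$,

$$\int_{2Q}|\Phi_\lambda(v-m\lambda y')|\,dy\lesssim m^{1-d}.$$

Multiplying $\Theta(a,\lambda)$ by a character of $a$ only translates $\Phi_\lambda$. Hence, without the shifts,

$$\Big|\sum_a(S_\delta g_a-g_a)(z+a\cdot t)\Big|\lesssim m\|f\|_\infty\sup_{|\vartheta|\le1/(5K)}\|\mu(\vartheta,u(\cdot))\|_A,\tag{3.6}$$

where $u(i):=(z+hi\cdot t)/\delta$ is affine. For $k\ge1$ the last norm is $\mathcal O(K^{-k-1})$ by (3.1). Since $K_*^{k+1}=m$, this proves (3.5).

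Let $k=0$. Each derivative of $\mu(m\delta\lambda,v)$ in $\lambda$, including that of order zero, is $\mathcal O(1/K)$. Two integrations by parts in $\lambda$ give

$$|S_\delta g_a(v)-g_a(v)|\lesssim\frac mK\int|f(y)|\langle m(v-y_d-a\cdot y')\rangle^{-2}dy\lesssim\frac{\|f\|_\infty}K.$$

The jumps of $S_\delta g_a$, which are the coefficients of the neurons, obey the same bound. For $d=2$, both assertions follow by summing over the $\mathcal O(m)$ directions.

For $d\ge3$, Lemma 2.1 gives $\|\mu(\vartheta,u(\cdot))\|_A\lesssim K^{-1}\log m$. The shifts replace $\mu$ in (3.6) by

$$(1+\mu)\big(1+(e(-\vartheta)-1)1_S\big)-1,$$

whose norm is $\mathcal O(K^{-1}\log^2m)$ because $K\ge m$. By the same lemma, at most $d+1$ shifted hyperplanes pass through any point. □

**Theorem 3.1.** *If $p=\infty$ and $0<s<(k+1)D$, then $E_n\lesssim(n/\mathcal L(n))^{-s/D}$.*

*Proof.* We write the proof for any $p$ for which (3.5) is available. Let $\|f\|_{W^s_p}\le1$. Extend $f$ by a bounded linear extension operator to a function supported in $2Q$.

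Let $P_m$ be the Fourier multiplier $\phi(\xi/m)$, where $\phi$ is real, smooth and even, equals $1$ for $|\xi|\le1$, and vanishes for $|\xi|\ge2$. Put $\Delta_m:=P_m-P_{m/2}$. Then

$$\|f-P_mf\|_p+\|\Delta_mf\|_p\lesssim m^{-s}.$$

Fix $s<s'<(k+1)D$. Take dyadic numbers $M$ and $M_0\asymp M^\epsilon$, with $\epsilon>0$ small and fixed.

Choose kernels $\kappa^1,\dots,\kappa^d$ as above, with $\hat\kappa^r$ supported in $\{\xi_r\ne0\}$ and $\sum_r\hat\kappa^r=1$ on $1/2\le|\xi|\le2$. On $Q$,

$$\Delta_mf=\sum_r\kappa^r_m*(1_{2Q}\Delta_mf)+\mathcal O(m^{-B}).$$

For dyadic $m\in(M_0,M]$, apply (3.5) to each term, after permuting coordinates, with

$$K=\mathcal L(M)\,m^{D-d}(M/m)^{s'/(k+1)}.$$

If $B$ is large enough, then $K\le m^B$ and the terms $m^{-B}$ sum to $\mathcal O(M^{-s})$. The remaining errors are $\mathcal O(M^{-s}(m/M)^{s'-s})$, and also sum to $\mathcal O(M^{-s})$. Since $s'/(k+1)<D$, the numbers of neurons sum to $\mathcal O(\mathcal L(M)M^D)$.

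It remains to treat $P_{M_0}f$. On $Q$ it differs by $\mathcal O(M_0^{-B})$ from its periodization with period $8$. The latter is a combination of $\mathcal O(M_0^d)$ sines and cosines of frequency $\mathcal O(M_0)$, with bounded coefficients that are linear in $f$. Treat each as a univariate function and apply $S_\delta$, with $(\delta M_0)^{k+1}\asymp M_0^{-d}M^{-s}$. The total error is $\mathcal O(M^{-s})$. The number of neurons is $\mathcal O(M_0^{2d+1}M^{s/(k+1)})$, which is $\mathcal O(M^D)$ for small $\epsilon$.

Finally, take $M$ as large as $n$ permits. □

**Remark 3.1.** For $k=0$, write the resulting operator as $c_0(f)+\sum c_j(f)\rho_0(\ell_j)$. Its error bound holds at every $x\in Q$, and

$$\sum_{j:\ \ell_j(x)=0}|c_j(f)|\lesssim M^{-s}\|f\|_{W^s_\infty}.\tag{3.7}$$

For the dyadic terms this follows from Lemma 3.1. For each sine or cosine, a jump is at most twice the uniform error.

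## 4 Constructive approximation in $L^p(Q)$

For finite $p$ it is better to let the step depend on the direction. This shrinks the sets on which the errors of different directions can reinforce each other.

**Theorem 4.1.** *If $d=2$, $2<p<\infty$ and $0<s<(k+1)D$, then $E_n\lesssim(n/\mathcal L(n))^{-s/D}$.*

*Proof.* It suffices to choose the steps so that (3.5) holds for $K_*\le K\le m^B$. Put $\theta:=1-2/p$, so that $K_*^{2k+2}=m^{2\theta}K_*^{-4/p}$.

We have $\hat g_a(\lambda)=mh\,\Theta(a,\lambda/m)\hat f(\lambda a,\lambda)$. The points $\lambda a$ have spacing comparable to $1$, and $f$ is supported in $2Q$. Bessel's inequality therefore gives

$$\sum_a\|g_a\|_2^2\lesssim\|f\|_2^2\lesssim\|f\|_p^2.$$

By (3.1), $S_{\delta_a}g_a-g_a=\sum_{l\ne0}u_{a,l}$. Here $u_{a,l}$ has spectrum within $C_0m$ of $l/\delta_a$, and $\|u_{a,l}\|_2\lesssim(K|l|)^{-k-1}\|g_a\|_2$. The Hausdorff–Young inequality gives

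$$\sum_a\Big\|\sum_{|l|>m^p}u_{a,l}\Big\|_p\lesssim K^{-k-1}m^{-1}\sum_a m^{1/2}\|g_a\|_2\lesssim K^{-k-1}\|f\|_p.$$

It is thus enough to prove, for $1\le|l|\le m^p$, that

$$\Big\|\sum_au_{a,l}(z+at)\Big\|_{L^p(Q)}\lesssim K_*^{k+1}\Big(\sum_a\|u_{a,l}\|_2^2\Big)^{1/2}.\tag{4.1}$$

Summation over $l$ costs a logarithm only when $k=0$.

Let $\hat\eta\ge0$ be smooth, equal to $1$ on $[-C_0,C_0]$, and supported in $[-2C_0,2C_0]$. By duality and the Cauchy–Schwarz inequality, (4.1) follows if convolution with

$$\mathcal K(t,z):=\sum_am\,\eta(m(z+at))\,e\big(l(z+at)/\delta_a\big)$$

has norm $\mathcal O(K_*^{2k+2})$ from $L^{p'}(Q)$ to $L^p(Q)$. For a cutoff $\chi(t)$, the Fourier transform of $\chi\mathcal K$ at $(\alpha,\lambda)$ is

$$\sum_a\hat\eta\big((\lambda-l/\delta_a)/m\big)\,\hat\chi(\alpha-\lambda a).\tag{4.2}$$

*Case* 1: $k\ge1$ or $p\le6$. Then $K_*\le m^{1/2}$. For $a=hi$, take

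$$1/\delta_a:=5C_0m\big(K+(i\bmod\lceil K_*\rceil)\big).$$

Partition $|t|\le2$ smoothly into dyadic regions $|t|\asymp r$, $1/m\le r\lesssim1$, the innermost being $|t|\lesssim1/m$. Call the cutoffs $\chi_r$. Summing absolute values gives $|\chi_r\mathcal K|\lesssim m/r$.

For fixed $\lambda$, only one residue class of $i$ contributes to (4.2), and only if $|\lambda|\gtrsim Km$. The relevant points $\lambda a$ then have spacing $\gtrsim K_*^2$. As $|\hat\chi_r(\alpha)|\lesssim r\langle r\alpha\rangle^{-2}$, the sum (4.2) is $\mathcal O(r+K_*^{-2})$. By the Riesz–Thorin theorem, the required norm is at most a constant times

$$\sum_r(m/r)^\theta(r+K_*^{-2})^{2/p}\lesssim K_*^{2k+2}+m^\theta\sum_rr^{2/p-\theta}.$$

If $p\le4$, the last term is $\mathcal O(m^\theta\log m)$, which suffices because $4(D-2)/p<\theta$. If $p>4$, it is $\mathcal O(m^{2\theta-2/p})$, which suffices because $K_*\le m^{1/2}$.

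*Case* 2: $k=0$ and $p>6$. Then $K_*^2\ge m$. Take $1/\delta_a:=5C_0KmX_a$, where the $X_a$ are independent with a fixed smooth density supported in $[1,2]$. On $2Q$,

$$|\mathbb E\mathcal K(x)|\lesssim m\sum_a\langle Km(z+at)\rangle^{-2}\lesssim m^2\langle Kmx\rangle^{-1}+m.$$

By Young's inequality, $\mathbb E\mathcal K$ contributes $\mathcal O(m^2(Km)^{-4/p}+m)=\mathcal O(K_*^2)$.

The gradients of all these kernels are bounded by a power of $m$. Hoeffding's inequality on a net of polynomial size therefore gives one choice of the $X_a$ for which

$$|\mathcal K-\mathbb E\mathcal K|\lesssim m^{3/2}\log m\quad\text{on }2Q,\qquad 1\le|l|\le m^p.$$

By (4.2) with a fixed cutoff, every realization of $\mathcal K$ has norm $\mathcal O(1)$ on $L^2(Q)$, and so does its mean. Interpolation bounds the contribution of $\mathcal K-\mathbb E\mathcal K$ by $(m^{3/2}\log m)^\theta$. This is $\mathcal O(K_*^2)$, since $3/(2p)<2/(p+2)$. □

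## 5 Lower bounds for constructive approximation

Since the coefficients are unrestricted, we first control a network outside the cube. The use of a generic line to separate the parameters resembles the projection argument for finite mixtures in [6].

**Lemma 5.1.** *There is $\nu=\nu(d,k)$ with the following property. If $V$ has $n$ neurons, every $F\in V$ agrees almost everywhere on $\frac12Q$ with some $F^*\in V$ such that*

$$\int_{\mathbb R^d}|F^*(x)|\langle x\rangle^{-\nu}dx\lesssim n^\nu\|F\|_{L^1(Q)}.$$

*Proof.* Assume $\|F\|_{L^1(Q)}=1$. Call a function *controlled* if the integral of its modulus against $\langle x\rangle^{-d-k-1}$ is $\mathcal O(n^C)$, with $C=C(d,k)$. Write $F=P+\sum c_j\rho_k(\ell_j)$, with distinct hyperplanes and $\|\ell_j\|=1$. Here $\|\cdot\|$ is the Euclidean norm of the coefficients.

Consider the $\mathcal O(n^2)$ affine functions $\ell_j$ and $\ell_i/\partial_r\ell_i-\ell_j/\partial_r\ell_j$, whenever defined. For each such $A$, the set where $|A|<\eta\|A\|$ has measure $\mathcal O(\eta)$ in $Q$. Take $\eta=cn^{-2}$ with $c$ small. Then some translate $Q'$ of $\frac23Q$ satisfies $\frac12Q\subset Q'\subset\frac56Q$, and has $|A|\ge\eta\|A\|$ at every vertex for every such $A$.

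Changing signs and $P$, arrange that all $\ell_j$ are negative at one fixed vertex. Then $F=P$ on a ball of radius $\eta$, so $P$ is controlled. Group the neurons into classes according to their signs at the vertices. The entirely negative class vanishes on $Q'$. Delete it to obtain $F^*$. We show that the sum over each other class is controlled.

Such a class changes sign on an edge. Choose coordinates so that this edge is $\{t_0\}\times[z_-,z_+]$ and the members of the class increase with $z$. List *all* the $\ell_j$ that change sign on the edge as

$$\gamma_i(z-u_i(t)),\qquad u_1(t_0)<\dots<u_r(t_0),\qquad\eta\le|\gamma_i|\le1.$$

Put $u_0:=z_-$, $u_{r+1}:=z_+$ and $d_i:=\|u_{i+1}-u_i\|$. For $|t-t_0|\le\eta/2$, no other hyperplane meets $\{t\}\times[z_-,z_+]$, and

$$u_{i+1}(t)-u_i(t)\gtrsim\eta^2d_i,\qquad0\le i\le r.$$

Between these two graphs, $F$ is a polynomial $P_i$ of degree at most $k$. Equivalence of norms on polynomials, in the variables $t$ and $(z-u_i(t))/d_i$, gives on all of $\mathbb R^d$

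$$|P_i(t,z)|\lesssim n^Cd_i^{-1}\big(\langle t\rangle+|z-u_i(t)|/d_i\big)^k.$$

Let $H_i:=\rho_0(z-u_i(t))$. The difference $H_i-H_{i+1}$ is supported where $|z-u_i(t)|\le d_i\langle t\rangle$. Hence $P_i(H_i-H_{i+1})$ is always controlled, and $P_i$ itself is controlled if $d_i\gtrsim\eta$.

The condition $d_i\gtrsim\eta$ holds for $i=0$ and $i=r$. It also holds when $i$ and $i+1$ belong to different classes. Indeed, $|z-u_i|\ge\eta$ at every vertex, so a sufficiently small $d_i/\eta$ would force the same sign pattern.

Finally, a maximal run $\alpha\le i\le\beta$ of members of our class has sum

$$\sum_{i=\alpha}^\beta(P_i-P_{i-1})H_i=P_\beta H_\beta-P_{\alpha-1}H_\alpha+\sum_{i=\alpha}^{\beta-1}P_i(H_i-H_{i+1}).$$

Every term on the right is controlled. □

For a function $Y$ on $\mathbb R^d$, put

$$\mathcal RY(a,b):=\iint Y(t,z)\,\rho_k(z-b-a\cdot t)\,dt\,dz.$$

The next lemma interpolates smooth data by $\mathcal RY$, with $Y$ confined to a prescribed cylinder. The cost depends on the density of the nodes, but not on their separation.

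**Lemma 5.2.** *Fix a ball $\mathcal B\subset\mathbb R^{d-1}$, an integer $L\ge k+2$, and a real Schwartz function $\phi$ on $\mathbb R^d$. Let $v_j=(a_j,b_j)$ be finitely many points with $1+\sum\langle v_j\rangle^{-d-1}\le K$. Then there is a real $Y\in C^{d+1}$, supported in $\mathcal B\times\mathbb R$, such that $\mathcal RY(v_j)=\phi(v_j)$ for all $j$, and*

$$|\partial^\gamma Y|\lesssim K^{k+1+|\gamma|}\langle z\rangle^{-L}\quad(|\gamma|\le d+1),\qquad\int Y(t,z)z^r\,dz=0\quad(0\le r\le k).\tag{5.1}$$

*Proof.* Put $\|\phi\|_{(N)}:=\max_{r+|\gamma|\le N}\sup_v\langle v\rangle^r|\partial^\gamma\phi(v)|$. We show that, for a suitable fixed $N$, each $\phi$ with $\|\phi\|_{(N)}\le1$ agrees at the nodes with $\mathcal RY+\phi_1$, where $Y$ is supported in $\mathcal B\times\mathbb R$ and satisfies (5.1), and $\|\phi_1\|_{(N)}\le1/2$. Iterating and taking real parts then proves the lemma.

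*Step* 1: *localization.* Choose $\theta\in C_c^\infty((-1,1)^d)$ with $\sum_{q\in\mathbb Z^d}\theta(v-q)^2=1$. Fourier series give

$$\phi=\sum_{q\in\mathbb Z^d,\ \zeta\in\frac12\mathbb Z^d}c_{q\zeta}\phi_{q\zeta},\qquad\phi_{q\zeta}(v):=\theta(v-q)e(\zeta\cdot v),\qquad|c_{q\zeta}|\lesssim R^{-N},$$

where $R:=1+|q|+|\zeta|$.

Fix $q$ and $\zeta$, and a point $t_0$ in the concentric ball $\frac12\mathcal B$. Put $\Lambda:=\Gamma KR^{3d+3}$, with $\Gamma\ge1$ to be chosen. The cube $q+[-1,1]^d$ contains $\mathcal O(KR^{d+1})$ nodes. Mollify the indicator of the $1/\Lambda$-neighborhood of their projections $b_j+a_j\cdot t_0$. This gives a function $\varpi$, equal to $1$ at those projections and depending continuously on $t_0$, with

$$|\varpi^{(r)}|\lesssim\Lambda^r,\qquad|\operatorname{supp}\varpi|\lesssim\Gamma^{-1}R^{-2d-2}.$$

Define $G(a,z):=\phi_{q\zeta}(a,z-a\cdot t_0)\varpi(z)$. Then $G(a_j,b_j+a_j\cdot t_0)=\phi_{q\zeta}(v_j)$ for every $j$.

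The Fourier transform $\widetilde G(\alpha,z)$ in $a$ vanishes unless $z\in\operatorname{supp}\varpi$ and $|z|\lesssim R$. With $\alpha_0:=\zeta'-\zeta_dt_0$, so that $|\alpha_0|\lesssim R$, it satisfies

$$|\partial_\alpha^\gamma\partial_z^r\widetilde G(\alpha,z)|\lesssim R^{|\gamma|}\Lambda^r\langle\alpha-\alpha_0\rangle^{-B}\quad\text{for every }B.\tag{5.2}$$

*Step* 2: *the remainder.* Let $\chi$ be a smooth cutoff, equal to $1$ near $0$, with $\frac12\mathcal B+\operatorname{supp}\chi\subset\mathcal B$. Let $\sum_{r\in\mathbb Z}\psi(2^{-r}\lambda)=1$ be a smooth dyadic partition of $\mathbb R\setminus\{0\}$. Below, $J$ runs over $1,2,4,\dots$. Write $G=G_0+\sum_JG_J$, where

$$\widehat G_J(\alpha,\lambda):=\chi(\alpha/\lambda)\psi(\lambda/J)\widehat G(\alpha,\lambda).$$

The multiplier defining $G_0$ has bounded derivatives and is supported where $|\lambda|\lesssim\langle\alpha\rangle$. By (5.2),

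$$|\partial^\gamma\widehat G(\alpha,\lambda)|\lesssim|\operatorname{supp}\varpi|\,R^{|\gamma|}\langle\alpha-\alpha_0\rangle^{-B}.$$

Fourier inversion now gives

$$\|G_0\|_{(N)}\lesssim|\operatorname{supp}\varpi|\,R^{N+1}\lesssim\Gamma^{-1}R^{N-2d-1}.\tag{5.3}$$

The substitution $z=b+a\cdot t_0$ changes this norm by a bounded factor.

*Step* 3: *the main terms.* Substituting $\alpha=\lambda\tau$ in the inversion formula gives

$$G_J(a,b+a\cdot t_0)=\int y_J(t-t_0,b+a\cdot t)\,dt,$$

where, for any integer $r\ge0$,

$$y_J(\tau,z)=\chi(\tau)\iint\frac{|\lambda|^{d-1}\psi(\lambda/J)}{(2\pi\mathrm i\lambda)^r}\,\partial_{z'}^r\widetilde G(\lambda\tau,z')\,e(\lambda(z-z'))\,d\lambda\,dz'.$$

Since $\rho_k^{(k+1)}$ is the Dirac mass, $G_J(a,b+a\cdot t_0)$ is the image under $\mathcal R$ of $(-\partial_z)^{k+1}y_J(t-t_0,z)$. This function has the required support and vanishing moments.

Integrate by parts $L+2$ times in $\lambda$. By (5.2), applying $\lambda\partial_\lambda$ to $\widetilde G(\lambda\tau,z')$ costs $R|\lambda\tau|$, and applying $\partial_\tau$ costs $RJ$. The powers of $|\lambda\tau|$ are absorbed by $\langle\lambda\tau-\alpha_0\rangle^{-B}\lesssim R^B\langle\lambda\tau\rangle^{-B}$, with $B=L+d+2$. Using both $r=0$ and $r=k+d+3$, we obtain, for $|\gamma|\le k+d+2$,

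$$|\partial^\gamma y_J(\tau,z)|\lesssim R^C\,\frac{J^{d-1}}{\langle J\tau\rangle^d}\,J^{|\gamma|}\min\{1,(\Lambda/J)^{k+d+3}\}\,\langle z\rangle^{-L},$$

where $C$ depends only on $d,k,L$.

Now average over $t_0\in\frac12\mathcal B$. The factor $J^{d-1}\langle J(t-t_0)\rangle^{-d}$ has bounded average. For $1\le|\gamma|\le k+d+2$, summation in $J$ then gives $\mathcal O(R^C\Lambda^{|\gamma|}\langle z\rangle^{-L})$.

*Step* 4: *summation.* At the nodes we have written $\phi_{q\zeta}$ as $\mathcal RY_{q\zeta}$ plus a remainder obeying (5.3). The function $Y_{q\zeta}$ satisfies (5.1) with an extra factor $(\Gamma R)^{C_1}$, where $C_1$ is independent of $N$.

Take $N>C_1+2d$. Then $Y:=\sum c_{q\zeta}Y_{q\zeta}$ converges and satisfies (5.1), with a constant depending on $\Gamma$. The total remainder has norm $\lesssim\Gamma^{-1}\sum_{q,\zeta}R^{-2d-1}$, which is at most $1/2$ for a large fixed $\Gamma$. □

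**Theorem 5.1.** *For all $d\ge2$, $k\ge0$, $2<p\le\infty$ and $s>0$, we have $E_n\gtrsim n^{-s/D}$.*

*Proof.* After a dilation, assume $Q=[-16d,16d]^d$. Fix $V$ with $n$ neurons, and a sufficiently large integer $m\asymp n^{1/D}$ with $n\le m^D$. Write those hyperplanes of $V$ that are graphs over $t$ as $z=b_j+a_j\cdot t$. The other neurons are independent of $z$.

*Step* 1: *test functions.* Write $t=(t_1,t'')$, where $t''$ is absent if $d=2$. Let $i=(a'',y_1,y_2)$ run over the grid $(m^{-1}\mathbb Z\cap[0,1))^d$, and put $y:=(y_1,y_2)$ and $\tilde z:=z-a''\cdot t''$. Fix a nonzero smooth $\psi\ge0$ supported in $(-\frac12,\frac12)^d$, and set

$$\psi_i(x):=\psi\big(m(t_1-y_1),\,t'',\,m(\tilde z-y_2)\big).$$

For fixed $a''$, these functions have disjoint supports in

$$U:=\{x:(t,\tilde z)\in[-8,8]^d\}\subset\tfrac12Q.$$

For $a_1\in[0,1]$, put $a:=(a_1,a'')$, $b:=y_2-a_1y_1$ and $Z:=m(z-b-a\cdot t)$. In the coordinates $(t,Z)$, the hyperplanes have parameters $v_j=m(a_j-a,b_j-b)$. Averaging first in $y_2$ and then in $a$ shows that the mean of $\sum_j\langle v_j\rangle^{-d-1}$ over $(i,a_1)$ is $\mathcal O(n/m^d)$.

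Take $K:=Cm^{D-d}$ with $C$ large. By Markov's inequality, at least half of the indices $i$ are *good*, in the sense that the hypothesis of Lemma 5.2 holds for a set of $a_1$ of measure at least $1/2$. Note that $K^{k+1}\lesssim m$.

*Step* 2: *functions orthogonal to $V$.* Choose a smooth $\chi(t)$, equal to $1$ on $[-2,2]^{d-1}$ and supported in $[-3,3]^{d-1}$. Choose $\zeta$ with $\hat\zeta$ smooth, even, nonnegative and supported in $1/20\le|\lambda|\le1/10$, normalized so that $\zeta\ge1$ on $[-1,1]$. Then $\phi:=\mathcal R(\chi\otimes\zeta)$ is a Schwartz function, because

$$\phi(a,b)=\int(-2\pi\mathrm i\lambda)^{-k-1}\hat\zeta(\lambda)\hat\chi(-\lambda a)e(\lambda b)\,d\lambda.$$

Apply Lemma 5.2, taking for $\mathcal B$ the unit ball centered at $(4,0,\dots,0)$. The function $\chi(t)\zeta(Z)-Y(t,Z)$ is orthogonal to $V$ on $\mathbb R^d$. Interpolation gives orthogonality to the neurons whose hyperplanes are graphs. The vanishing moments handle the polynomials and the other neurons.

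The construction of $Y$ is measurable in $a_1$. For good $i$, average over the admissible $a_1$, and write the result as $H_i=H_i^0-H_i^1$, where $H_i^1$ comes from $Y$. Let $\mathcal D:=(m^{-1}\partial_{t_1},\partial_{t''},m^{-1}\partial_{\tilde z})$ in the coordinates $(t,\tilde z)$. We have $Z=m(\tilde z-y_2-a_1(t_1-y_1))$, and $t_1-y_1\ge2$ on $\mathcal B$. Integration in $a_1$ therefore gives, for $|\gamma|\le d+1$,

$$|\mathcal D^\gamma H_i^0|\lesssim\big\langle m((t_1,\tilde z)-y)\big\rangle^{-1},\qquad|\mathcal D^\gamma H_i^1|\lesssim K^{k+1+|\gamma|}/m.\tag{5.4}$$

On the support of $\psi_i$ we have $H_i\ge1$. Outside $U$ we have $|H_i|\lesssim m^{1-L}\langle x\rangle^{-L}$.

Take $L\ge\nu(d+1)+k+4$. If $F\in V$ and $\|F\|_{L^1(Q)}\lesssim1$, Lemma 5.1 gives

$$\int_UFH_i=-\int_{\mathbb R^d\setminus U}F^*H_i=\mathcal O(m^{-3}).$$

Consequently, for all such $F$ and all good $i$,

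$$\int_U(\psi_i-F)H_i\gtrsim m^{-2}.\tag{5.5}$$

*Step* 3: *use of linearity.* Suppose that a linear operator $T$ into $V$ has error at most $\varepsilon m^{-s}$ on the unit ball of $W^s_p$, with $\varepsilon\le1$. Fix $a''$ for which at least $m^2/2$ indices are good, and from now on use only those indices. Put $R_i:=\psi_i-T\psi_i$. Disjointness and scaling give $\|\sum c_i\psi_i\|_{W^s_p}\lesssim m^{s-2/p}\|c\|_{\ell_p}$. Hence

$$\Big\|\sum c_iR_i\Big\|_{L^p(Q)}\lesssim\varepsilon m^{-2/p}\|c\|_{\ell_p}.\tag{5.6}$$

We claim that if $J\ge1$ and a family $(\Psi_i)$ satisfies $\|(\mathcal D^\gamma\Psi_i(x))_i\|_{\ell_p}\le AJ^{|\gamma|}$ for all $x$ and $|\gamma|\le d+1$, then

$$\Big|\sum_i\int_UR_i\Psi_i\Big|\lesssim\varepsilon AJ^{d/p}.\tag{5.7}$$

To see this, divide $U$ into $N\asymp J^dm^2$ equal boxes. Their sides are comparable to $1/(Jm)$ in $t_1$ and $\tilde z$, and to $1/J$ in the other coordinates. On each box, apply a smooth cutoff and expand $(\Psi_i)_i$ in a Fourier series on the tripled box. The vector coefficient of index $l\in\mathbb Z^d$ has $\ell_p$ norm $\mathcal O(A\langle l\rangle^{-d-1})$. By (5.6) and Hölder's inequality, the box contributes $\mathcal O(\varepsilon Am^{-2/p}N^{1/p-1})$. Summing over the boxes proves (5.7).

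By (5.4) and $p>2$, the claim applies to $(H_i^0)$ with $J=1$ and $A\lesssim1$. It applies to $(H_i^1)$ with $J=K$ and $A\lesssim K^{k+1}m^{2/p-1}$. Also $\|T\psi_i\|_{L^1(Q)}\lesssim1$ by (5.6). Summing (5.5) with $F=T\psi_i$, and using (1.2), we obtain

$$1\lesssim\varepsilon\big(1+K^{k+1+d/p}m^{2/p-1}\big)\lesssim\varepsilon.$$

Thus the error of $T$ is $\gtrsim m^{-s}\asymp n^{-s/D}$. □

Together with Theorems 3.1 and 4.1, this gives the optimal exponent.

**Corollary 5.1.** *Suppose that $p=\infty$, or that $d=2$ and $2<p<\infty$. For $0<s<(k+1)D$,*

$$n^{-s/D}\lesssim E_n\lesssim(n/\mathcal L(n))^{-s/D}.$$

*In particular, $E_n\asymp n^{-s/D}$ if $k\ge1$ or $(d,p)=(2,\infty)$.*

**Remark 5.1.** The range of $s$ reaches saturation. On each line a network has at most $n+1$ polynomial pieces, so its error for $x_1^{k+1}$ is $\gtrsim n^{-k-1}$. In the cases of Corollary 5.1, the optimal exponent is therefore $\min\{s/D,k+1\}$ for every $s>0$. We do not determine the remaining logarithmic factors for $k=0$, or whether Theorem 5.1 is sharp when $d\ge3$ and $p<\infty$.

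## 6 Applications to sigmoidal functions and vector-valued networks

We can now answer the question of the introduction. For $f\in C(Q)$, let $I_Nf$ be its piecewise multilinear interpolant on the grid of step $1/N$. Then

$$\|f-I_Nf\|_\infty\lesssim\omega(f,1/N),\qquad\|I_Nf-f(0)\|_{W^1_\infty}\lesssim N\omega(f,1/N).$$

Let $T$ be the operator of Theorem 3.1 with $s=1$ and $M\asymp N$, and define

$$\widetilde Tf:=f(0)+T(I_Nf-f(0)).\tag{6.1}$$

This operator has $\mathcal O(\mathcal L(N)N^{d+1/(k+1)})$ neurons and uniform error $\mathcal O(\omega(f,1/N))$. Its coefficients are linear combinations of the grid samples.

**Theorem 6.1.** *Let $\sigma$ be any bounded sigmoidal function, $d\ge2$ and $N\ge2$.*

1. *There are sums (1.1) and a number $\overline w$ such that*

$$\|G_wf-f\|_\infty\le A\,\omega(f,1/N)\qquad\text{for all }f\in C(Q),\ w\ge\overline w,\tag{6.2}$$

   *with $A=C_d(1+\|\sigma\|_\infty)$. Here $n\lesssim N^3$ if $d=2$, and $n\lesssim N^{d+1}\log^2N$ if $d\ge3$. The $c_j(f)$ are linear combinations of the grid samples, and neither $c_j$ nor $\ell_j$ depends on $\sigma$.*

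2. *Any sums (1.1) satisfying (6.2), with arbitrary linear functionals $c_j$ and $n\ge1$, have $n\gtrsim(N/A)^{d+1}$.*

*Proof.* Take (6.1) with $k=0$, and replace $\rho_0(\ell_j)$ by $\sigma(w\ell_j)$. By compactness there is $\eta>0$ such that, for every $x\in Q$, the hyperplanes with $|\ell_j(x)|<\eta$ have a common point in $Q$. By (3.7), their terms change by $\mathcal O((1+\|\sigma\|_\infty)\omega(f,1/N))$ in total. The other terms change by at most

$$C_N\,\omega(f,1/N)\sup_{|u|\ge w\eta}|\sigma(u)-\rho_0(u)|.$$

This is at most $\omega(f,1/N)$ for large $w$, which proves the first claim.

For the second, let $w\to\infty$ in (6.2). Constant $\ell_j$ contribute constants, and the other terms converge off their hyperplanes. The limit is a linear operator into a network space with $k=0$. Its error on the unit ball of $W^1_\infty$ is $\mathcal O(A/N)$. Theorem 5.1 gives $n^{-1/(d+1)}\lesssim A/N$. □

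**Remark 6.1.** The theorem includes the logistic and Gompertz functions used in [3]. It is consistent with [12], whose estimates are not required to persist as $w\to\infty$.

The spline sigmoidal function $\sum_{j=0}^k(-1)^j\binom kj\rho_k(u-j)$ equals $\rho_k(u)$ for $u\le1$. By homogeneity, its networks with arbitrary weights on $Q$ are equivalent to those of $\rho_k$, up to a constant factor in size. Corollary 5.1 therefore applies to it. For the ramp function ($k=1$), the optimal number of terms for uniform accuracy $1/N$ on Lipschitz functions has exact order $N^{d+1/2}$.

In the last result the hyperplanes may depend on the target, and no linearity is assumed.

**Theorem 6.2.** *Let $0<s\le1$, and take $p=\infty$ in the definitions of $D$ and $\mathcal L$. For a real Banach space $X$, consider maps $f:Q\to X$ with $\|f(x)-f(x')\|\le|x-x'|^s$, and networks $F=c_0+\sum_{j=1}^nc_j\rho_k(\ell_j)$ with $c_j\in X$.*

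1. *For every such $f$ there is a network with $\sup_Q\|f-F\|\lesssim(n/\mathcal L(n))^{-s/D}$. The constant is independent of $X$.*
2. *For every $n$ there is such an $f$, with $X=\ell_1^r$ and $r\lesssim n$, for which every network satisfies $\int_Q\|f-F\|\gtrsim n^{-s/D}$.*

*Proof.* Formula (6.1) makes sense for samples in $X$. Applying its scalar error bound to $x^*\circ f$, for every functional $x^*$ of norm one, proves the first claim.

For the second, use the dilated cube and the functions $\psi_i$ from the proof of Theorem 5.1, now with all $m^d$ indices. Define

$$f:=c\,m^{2-d-s}(\psi_i)_i.$$

This map is independent of $V$. For each $a''$ the supports are disjoint, so

$$\|f(x)-f(x')\|_{\ell_1}\lesssim c\,m^{-s}\min\{1,m|x-x'|\}.$$

A small constant $c$ therefore gives the Hölder condition.

Given any network, let $V$ be its scalar network space. At least half of the indices are good for $V$, and for these $|H_i|\lesssim1$ by (5.4). Inequality (5.5) then shows that the $L^1(Q)$ distance from $\psi_i$ to $V$ is $\gtrsim m^{-2}$. The restriction on $\|F\|_{L^1(Q)}$ there is harmless, since functions of larger norm are at distance at least $1$ from $\psi_i$. Summing over the good coordinates gives

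$$\int_Q\|f-F\|_{\ell_1}\gtrsim m^{2-d-s}\,m^d\,m^{-2}=m^{-s}\asymp n^{-s/D}.\qquad\square$$
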